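# Learning Manifold Data with Flow Matching: A Proof without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the statistical rates of Pi et al. (2026) for flow-matching transformers on data in a low-dimensional subspace. The empirical loss sees the sample only through its Gaussian smoothing, so it converges uniformly over *all* bounded fields. Covering numbers are therefore unnecessary, and a look-up table can replace quantitative approximation theory. The proof uses no Hölder smoothness. Up to logarithms, it improves the velocity estimation rate from $n^{-1/(16d+15)}$ to $n^{-1/2}$, and the Wasserstein rate from $n^{-1/(32d+30)}$ to $n^{-1/4}$.

## 1. Introduction

We revisit the sample complexity of flow matching (Lipman et al., 2023) for data in a $d_0$-dimensional subspace of $\mathbb R^{d_x}$. The main result of Pi et al. (2026, Theorems 4.1–4.3) is a chain of three bounds for transformers with patch size $d$. For a $\beta$-Hölder latent density with Gaussian tails, they are:

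- velocity approximation error $O(N^{-\beta}(\log N)^{d_0+\beta/2+1})$, where $N$ sets the norm bounds of the network;
- velocity estimation error $O(n^{-1/(16d+15)}(\log n)^{\ell})$, where $\ell=\max\{d_0+\beta/2+1,(8d+16)/3\}$;
- 2-Wasserstein error $O(n^{-1/(32d+30)}(\log n)^{\ell/2})$.

Their proof balances the accuracy of the transformer against its covering number, and imports substantial machinery for both. This balance can be avoided. All three bounds concern a fixed time interval on which the noise level is positive, and the loss integrates that noise exactly. No bounded class can overfit such a loss.

**Contributions.** We simplify each link of the chain.

- **Approximation without Taylor Expansions.** Jensen's inequality and a four-line program replace the pointwise density bounds, the diffused Taylor polynomials and the imported transformer approximation theorems (Theorem 4.1).
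- **Estimation without Covering Numbers.** One variance calculation replaces loss truncation, covering numbers, symmetrization and parameter balancing (Theorem 4.2).
- **Distribution Estimation from an Explicit Minimizer.** The empirical minimizer is the clipped score of a kernel density estimate, whose flow is explicit. This also removes a Lipschitz factor left implicit in the original proof (Theorem 4.3).

Apart from elementary analysis and probability, we use only the standard link between continuity equations and flows.

**Organization.** Section 2 fixes the setting, and Section 3 reduces the problem to the latent space. Section 4 states the rates, and Section 5 discusses their scope. Sections A–E contain the proofs. Section F has two complements that the proofs do not use.

### 1.1. Related Work

**Generative Modeling on Subspaces.** Chen et al. (2023) split the score into tangent and normal parts. The velocity version and the structured estimator below are due to Pi et al. (2026). Hao & Ji (2026) treat noisy latent structure, using covering numbers and a Lipschitz-constrained class.

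**Smoothed Empirical Measures.** The closest earlier argument is that of Kunkel & Trabs (2025). They compare the trained flow with the flow of a kernel density estimate, and so avoid concentration over the network class. We borrow this comparison. They work with compactly supported data, the $W_1$ distance and Lipschitz-controlled ReLU networks. Chakraborty et al. (2026) use the empirical velocity to analyze a stochastic sampler.

For diffusion models, Mimikos-Stamatopoulos et al. (2024) compare early-stopped empirical and population objectives. Fu & Lee (2025) show that smoothness assumptions are unnecessary at positive noise. They obtain a faster rate than ours for ReLU networks, through quantitative approximation and an $\varepsilon$-net. Our variance calculation follows Goldfeld et al. (2020, Proposition 2), and our loss identity is that of Vincent (2011).

**Universal Approximation.** The scheme of quantizing, encoding and looking up appears in Yun et al. (2020), Park et al. (2021) and Jiao et al. (2025). Treating coordinates as registers follows Kidger & Lyons (2020). Lu et al. (2021) use shifted grids to handle errors at cell boundaries. We use a moving grid for that purpose.

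**Stability of Flows.** Wasserstein bounds through Grönwall's inequality are given by Albergo & Vanden-Eijnden (2023) and Benton et al. (2024). Cont (2026) and Zhou (2026) explain why a small loss alone does not ensure a stable sampler.

## 2. Background

### 2.1. Flow Matching Framework

Let $X_1$ follow the data distribution, and let $X_0\sim N(0,\mathrm{Id})$ be independent of it. Put
$$X_t=\mu_tX_1+\sigma_tX_0,\qquad u^\star(x,t)=\mathbb E[\dot X_t\mid X_t=x].$$
The schedules satisfy $\mu_0=\sigma_1=0$, $\mu_1=\sigma_0=1$ and $\dot\mu_t>0>\dot\sigma_t$ on $(0,1)$. They are $C^1$ on a fixed interval $I=[t_0,T]\subset(0,1)$. For i.i.d. data $x_1,\dots,x_n$, the empirical loss and the risk are
$$\widehat{\mathcal L}(u)=\frac1{n|I|}\sum_{i=1}^n\int_I\mathbb E_{X_0}\big|u(\mu_tx_i+\sigma_tX_0,t)-\dot\mu_tx_i-\dot\sigma_tX_0\big|^2dt,$$
$$\mathcal R(u)=\frac1{|I|}\int_I\mathbb E\,|u(X_t,t)-u^\star(X_t,t)|^2dt .$$
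Write $P_t$ for the law of $X_t$. Write $\widehat P_T$ for the image of $P_{t_0}$ under the learned flow over $I$.

We use the following standard fact (Ambrosio et al., 2008, Proposition 8.1.8).

**Fact 2.1.** *Let a weakly continuous curve of probability measures $(p_t)_{t\in I}$ solve $\partial_tp_t+\operatorname{div}(v_tp_t)=0$ weakly. Suppose that $v$ is continuous, locally Lipschitz in space uniformly in $t$, and satisfies $\int_I\int|v_t|\,dp_t\,dt<\infty$. Then the flow of $v$ exists on $I$ from $p_{t_0}$-almost every point and carries $p_{t_0}$ to $p_t$.*

### 2.2. Manifold Assumption

**Assumption 2.2.** *We have $X_1=UH$, where the unknown matrix $U\in\mathbb R^{d_x\times d_0}$ has orthonormal columns. The latent variable $H$ has a density bounded by $C_1e^{-C_2|h|^2/2}$.*

Pi et al. also assume that this density is Hölder, which we do not need. We write $x_i=Uh_i$. The constants $C,c,K_0>0$ depend only on $d_0,C_1,C_2$, the schedules and $I$. None depends on $d_x$.

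### 2.3. Transformer Networks

Let $D=d_0+1=dL$, and reshape an input $z=(y,t)\in\mathbb R^D$ into $Z\in\mathbb R^{d\times L}$. A block is a map $Z\mapsto\mathrm{FF}(\mathrm{SA}(Z+E))$, where
$$\mathrm{SA}(Z)=Z+\sum_iW_O^iW_V^iZ\,\mathrm{Softmax}\big[(W_K^iZ)^\top W_Q^iZ\big],$$
$$\mathrm{FF}(Z)=Z+W_2\,\mathrm{ReLU}(W_1Z+\theta_1\mathbf 1^\top)+\theta_2\mathbf 1^\top .$$
A transformer is a finite composition of blocks, each with its own parameters. Its first $d_0$ output coordinates define a *field* $g:\mathbb R^{d_0}\times I\to\mathbb R^{d_0}$.

Fix any positive number of heads, any head size and any feed-forward width $r\ge d$. Let $\mathcal T$ be the class of transformers satisfying these bounds:

- The spectral and $(2,\infty)$ norms are at most $C_{KQ}$ for $W_K^\top W_Q$, at most $C_{OV}$ for $W_OW_V$, and at most $C_F$ for $W_1,W_2$.
- The positional encodings satisfy $\|E^\top\|_{2,\infty}\le C_E$.
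- On every input, the output vector has Euclidean norm at most $A$.

Our results hold for all $C_{KQ},C_{OV},C_E>0$ and $C_F,A\ge1$. This includes the choice of Pi et al.:
$$C_{KQ}\asymp(\log N)^{2d+1}N^{(4d+2)\beta},\quad C_{OV}\asymp N^{-\beta},\quad C_F\asymp N^\beta\log N,\quad C_E\asymp1,\quad A\asymp\sqrt{\log N}.\tag{1}$$
Their theorems set no bound on the depth or the Lipschitz constant, and neither does $\mathcal T$.

## 3. Velocity Decomposition

Put $a_t=\dot\mu_t/\mu_t$, $\kappa_t=\dot\sigma_t/\sigma_t$ and $b_t=\sigma_t^2(a_t-\kappa_t)>0$. A field $g$ defines the structured velocity
$$u_g(x,t)=U\big[a_tU^\top x+b_t\,g(U^\top x,t)\big]+\kappa_t(\mathrm{Id}-UU^\top)x .$$
A *trajectory of $g$* is a solution of $\dot y_t=a_ty_t+b_tg(y_t,t)$. We write $\Phi^g$ for the map $y_{t_0}\mapsto y_T$.

Let $\phi_t$ be the density of $N(0,\sigma_t^2\mathrm{Id})$ on $\mathbb R^{d_0}$. The density of $Y_t=U^\top X_t$ and its empirical version are
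$$p_t(y)=\mathbb E\,\phi_t(y-\mu_tH),\qquad p^n_t(y)=\frac1n\sum_{i=1}^n\phi_t(y-\mu_th_i).$$
Their scores are $s=\nabla\log p_t$ and $s^n=\nabla\log p^n_t$. Let $\nu$ and $\nu^n$ be the measures on $\mathbb R^{d_0}\times I$ with densities $b_t^2p_t/|I|$ and $b_t^2p_t^n/|I|$. Both are finite, with bounded and strictly positive densities.

**Theorem 3.1** (Velocity Decomposition)**.** *We have $u^\star=u_s$. For every bounded field $g$,*
$$\mathcal R(u_g)=\|g-s\|^2_{L^2(\nu)},\qquad \widehat{\mathcal L}(u_g)=\|g-s^n\|^2_{L^2(\nu^n)}+\mathrm{const},\tag{2}$$
*where the constant does not depend on $g$. The trajectories of $s$ carry $p_{t_0}$ to $p_t$, and those of $s^n$ carry $p^n_{t_0}$ to $p^n_t$.*

*Proof.* See Section A. □

## 4. Main Theoretical Results

**Proof Strategy.** Let $\Pi$ be the projection onto the ball of radius $A$ in $\mathbb R^{d_0}$.

1. **Approximation.** Transformers approximate every continuous field with values in this ball, and $\Pi s$ is close to $s$.
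2. **Estimation.** Up to constants, the two functionals in (2) are the same linear expression in $(p_t,\nabla p_t)$ and in $(p_t^n,\nabla p_t^n)$. These pairs are close in $L^1$.
3. **Distribution Estimation.** The minimizer is $\Pi s^n$. On most trajectories $\Pi$ is inactive, so the flow ends near $p_T^n$.

### 4.1. Velocity Approximation

**Theorem 4.1** (Velocity Approximation)**.** *Under Assumption 2.2, some $g\in\mathcal T$ satisfies $\mathcal R(u_g)\le Ce^{-cA^2}$.*

*Proof.* See Section C. □

Taking $A=K\sqrt{\log N}$ with $cK^2\ge\beta$ gives error $O(N^{-\beta})$ under the bounds (1). This implies Theorem 4.1 of Pi et al.

### 4.2. Velocity Estimation

**Subspace Recovery.** Let $n\ge\max\{d_0,2\}$. The estimator replaces $U$ by the top $d_0$ orthonormal eigenvectors $\widehat U$ of $\sum_ix_ix_i^\top$. Since $H$ has a density, the sample almost surely spans the range of $U$. Thus $\widehat U=UO$ with $O$ orthogonal, which only rotates the latent coordinates.

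Our bounds hold sample by sample before we take expectations, and their random error terms are invariant under such rotations. We may therefore write $U$ for $\widehat U$. Estimators are assumed measurable.

**Theorem 4.2** (Velocity Estimation)**.** *Suppose Assumption 2.2 holds. Let $\mathcal F$ be any class of measurable fields bounded by $A$. If $\hat g$ minimizes $\widehat{\mathcal L}(u_g)$ over $\mathcal F$ to within $\tau\ge0$, then*
$$\mathbb E\,\mathcal R(u_{\hat g})\le\mathbb E\inf_{g\in\mathcal F}\mathcal R(u_g)+\tau+\frac{CA^2}{\sqrt n}.$$
*In particular, take $\mathcal F=\mathcal T$, $\tau\le n^{-1/2}$ and $A=K\sqrt{\log n}$ with fixed $K\ge K_0$. Then*
$$\mathbb E\,\mathcal R(u_{\hat g})=O(n^{-1/2}\log n).\tag{3}$$

*Proof.* See Section D. □

Pi et al. take $N=n^{1/(\beta(16d+15))}$, so this choice of $A$ agrees with (1). Hence (3) implies their Theorem 4.2. The first inequality also gives their rate on every subclass of $\mathcal T$ that attains their approximation bound.

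### 4.3. Distribution Estimation

**Theorem 4.3** (Distribution Estimation)**.** *Suppose Assumption 2.2 holds, and let $A=K\sqrt{\log n}$ with fixed $K\ge K_0$.*

*(a) Every minimizer $\hat g$ of the empirical loss over $\mathcal T$ satisfies*
$$\mathbb E\,W_2(\widehat P_T,P_T)=O\big(n^{-1/4}\sqrt{\log n}\big).\tag{4}$$

*(b) There is a finite class $\mathcal T_n\subset\mathcal T$ over which every minimizer satisfies (3) and (4). It is independent of the sample, and depends on the data distribution only through $d_0,C_1,C_2$.*

*(c) Every bounded continuous field $\hat g$ that is $\Lambda$-Lipschitz in $y$ satisfies*
$$W_2(\widehat P_T,P_T)\le Ce^{C\Lambda}\sqrt{\mathcal R(u_{\hat g})}.$$

*Proof.* See Section E. □

**Remark 4.1** (Relation to the Original Statement)**.** Part (a) implies Theorem 4.3 of Pi et al. That theorem presupposes a minimizer, which need not exist in $\mathcal T$. Part (b) supplies a class in which one always exists.

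For any other subclass, part (c) and Theorem 4.2 recover what the original argument proves. Indeed, (c) is the estimate behind its inequality (68), with the suppressed Lipschitz factor displayed. Section F.2 shows that a factor depending on the network is unavoidable there.

**Remark 4.2** (Higher Orders)**.** For $C^k$ schedules, replace $\dot\mu_t,\dot\sigma_t$ by $k$-th derivatives. The proofs of $u^\star=u_s$, of (2), and of Theorems 4.1 and 4.2 are unchanged, because they need only bounded coefficients.

## 5. Conclusion and Discussion

At a fixed positive noise level, the rates of flow-matching transformers follow from two properties: their outputs are bounded, and they can approximate bounded continuous fields.

**Limitations.** As in Pi et al., the target is $P_T$ for a fixed $T<1$, and the constants deteriorate as $T\to1$. The argument needs the loss to integrate the noise exactly, as theirs does. We do not bound the size of $\mathcal T_n$, and we do not claim that (3) or (4) is optimal. For an arbitrary subclass of $\mathcal T$, we do not remove the factor $e^{C\Lambda}$.

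## Impact Statement

This paper simplifies a mathematical analysis and introduces no new model or data.

# Supplementary Material

## A. Proof of Theorem 3.1

Put $\xi=U^\top X_0$ and $X_t^\perp=\sigma_t(\mathrm{Id}-UU^\top)X_0$. Then $Y_t=\mu_tH+\sigma_t\xi$ and $X_t=UY_t+X_t^\perp$. Differentiating in $t$ gives
$$\dot X_t=U\big[a_tY_t-b_t\,\xi/\sigma_t\big]+\kappa_tX_t^\perp.\tag{5}$$
Differentiating $p_t$ under the expectation gives Tweedie's formula,
$$s(Y_t,t)=\mathbb E[-\xi/\sigma_t\mid Y_t].\tag{6}$$
Since $X_t^\perp$ is independent of $(H,\xi)$, conditioning (5) on $X_t$ yields $u^\star=u_s$. The formula for $\mathcal R$ follows because $U$ is an isometry.

For each test function $\chi$, (5) and (6) also give
$$\tfrac{d}{dt}\mathbb E\chi(Y_t)=\mathbb E\big[\nabla\chi(Y_t)\cdot(a_tY_t+b_ts(Y_t,t))\big].$$
This is the continuity equation, with an integrable velocity that is smooth in $y$. Fact 2.1 gives the transport claim.

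None of this used a density for $H$, so it applies when $H$ is uniform on $h_1,\dots,h_n$. In that case (5) shows that $\widehat{\mathcal L}(u_g)$ is the time average of $b_t^2\,\mathbb E|g(Y_t,t)+\xi/\sigma_t|^2$. Pythagoras and (6) give the second formula in (2). □

## B. Universal Approximation of Transformers

We record two forms of Grönwall's inequality for a trajectory $y_t$ of $g$. If $|g|\le A$, then
$$|y_t|+|\dot y_t|\le C(|y_{t_0}|+A).\tag{7}$$
If $f$ is a continuous field that is $\Lambda$-Lipschitz in $y$, then
$$|\Phi^f(y_{t_0})-\Phi^g(y_{t_0})|\le Ce^{C\Lambda}\int_I|f-g|(y_t,t)\,dt.\tag{8}$$
Transformers in $\mathcal T$ are bounded and locally Lipschitz, so their trajectories exist and are unique.

Call a map $\mathbb R^D\to\mathbb R^D$ *reachable* if, on each compact set, it is a uniform limit of transformers obeying the weight bounds. We ignore the output bound for now. Compositions and locally uniform limits of reachable maps are reachable.

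**Lemma B.1** (Two Instructions)**.** *The following maps, which change only coordinate $i$, are reachable:*

1. *$z_i\leftarrow\varphi(z_i)$, for any continuous nondecreasing $\varphi$;*
2. *$z_i\leftarrow z_i+\alpha z_j$, for any $j\ne i$ and $\alpha\in\mathbb R$.*

*Proof.* A block with zero weights and biases adds $E$. Repeating it gives every translation.

Take $W_1=\mathrm{Id}$ and $W_2=\gamma\,\mathrm{Id}$, padded with zeros, where $|\gamma|\le1$. This layer applies $x\mapsto x+\gamma x_+$ to every entry. Translate a given compact set so that all entries except the $i$-th are negative, and a chosen breakpoint of the $i$-th lies at $0$. Apply several such layers and translate back. In coordinate $i$ alone, this multiplies the slope to the right of the breakpoint by any prescribed positive factor.

Working from left to right, we obtain every strictly increasing piecewise linear function on a compact interval. Limits give the first instruction.

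Next take one head with $W_K=W_Q=0$ and $W_OW_V=\eta L\,\mathbf 1\mathbf 1^\top$, which is allowed for small $|\eta|$. It adds $\eta\sum_kz_k$ to every entry. Let $M$ be diagonal with $M_{ii}=\lambda$, $M_{jj}=1/\lambda$ and all other diagonal entries $1$. Both $M$ and $M^{-1}$ are reachable by the first instruction. With $\eta=\alpha/\lambda^2$,
$$M(\mathrm{Id}+\eta\mathbf 1\mathbf 1^\top)M^{-1}\longrightarrow\mathrm{Id}+\alpha\,e_ie_j^\top\qquad(\lambda\to\infty).$$
This gives the second instruction. □

**Lemma B.2** (Approximation of Fields and Flows)**.** *Let $f$ be a continuous field with $|f|\le A$. There are $g_k\in\mathcal T$ that converge to $f$ in $L^2$ of every finite measure with bounded density. If $f$ is Lipschitz in $y$, then also $\Phi^{g_k}\to\Phi^f$ locally uniformly.*

*Proof.* **Step 1: Reduction to paths.** It suffices to find, for each $R\ge1$ and $\varepsilon>0$, some $g\in\mathcal T$ with
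$$\int_I|g-f|(y_t,t)\,dt\le CA\varepsilon\quad\text{for every }C^1\text{ path with }|y_t|,|\dot y_t|\le R.\tag{9}$$
Indeed, let $g_k$ correspond to $R=k$ and $\varepsilon=k^{-D}$. Constant paths give $\int_{|y|\le k}\int_I|g_k-f|\,dt\,dy\le CA/k$. Since $|g_k-f|\le2A$, the $L^2$ convergence follows. The flows converge by (7) and (8).

**Step 2: The program.** Replacing $f$ by $(1-\varepsilon)f$, we may assume $\sup|f|<A$. We use the sheared coordinates $(y+2Rt\mathbf 1,\,t)$. Along a path in (9), each of them stays in $[-3R,3R]$ and increases at speed at least $1$. Write $f$ in these coordinates, and extend it to be constant in the last coordinate on either side of $I$.

Divide $[-3R,3R]$ into $G$ equal intervals, numbered from $0$. Choose $G$ so that $f$ oscillates by at most $\varepsilon$ on each of the $G^D$ resulting cubes. Let $Q:\mathbb R\to[0,G-1]$ be continuous and nondecreasing, and equal to $k$ on the $k$-th interval outside an exceptional set of total length at most $\varepsilon$.

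Give cube $(k_1,\dots,k_D)$ the number $k_D+\sum_{i\le d_0}G^ik_i\in\{0,\dots,J\}$, where $J=G^D-1$. Let $v_k$ be a value of $f$ on cube number $k$. The polygonal curve with $\Gamma(k)=v_k$ can be written as
$$\Gamma(w)=v_0+\sum_{k=0}^{J-1}c_k\,(w-k)_+,\qquad 0\le w\le J,$$
with $c_k\in\mathbb R^{d_0}$. Starting from $z=(y,t)$, run this program:

1. *Shear.* Add $2Rz_D$ to each of $z_1,\dots,z_{d_0}$.
2. *Quantize.* Apply $Q$ to each coordinate.
3. *Encode.* Add $\sum_{i\le d_0}G^iz_i$ to $z_D$, and call the result $w$. Set $(z_1,\dots,z_{d_0})\leftarrow v_0$.
4. *Look up.* For $k=0,\dots,J-1$, add $c_kz_D$ to $(z_1,\dots,z_{d_0})$ and then set $z_D\leftarrow(z_D-1)_+$.

The resulting map is $F(z)=(\Gamma(w),0)$. It is reachable by Lemma B.1, and $\sup|F|\le\max_k|v_k|<A$.

**Step 3: The error.** Each sheared coordinate of a path in (9) spends time at most $\varepsilon$ in the exceptional set. When none is exceptional, $w$ is the number of the current cube, so $|\Gamma(w)-f|\le\varepsilon$. The integrated error is therefore at most $\varepsilon+2AD\varepsilon$.

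Approximate $F$ on $[-R,R]^D$ by a transformer, to within $\min\{\varepsilon,A-\sup|F|\}$. Precede it by two blocks applying $x\mapsto x-(x-R)_+$ and $x\mapsto x+(-x-R)_+$ to every entry. These clip all inputs into that cube and fix its points. The resulting transformer lies in $\mathcal T$ and satisfies (9). □

## C. Proof of Theorem 4.1

The function $v\mapsto|v-\Pi v|^2=(|v|-A)_+^2$ is convex. By (6), Jensen's inequality and $\sigma_t\ge\sigma_T$,
$$\|\Pi s-s\|_{L^2(\nu)}^2\le C\,\mathbb E\big(|\xi|/\sigma_T-A\big)_+^2\le Ce^{-cA^2}.$$
Apply Lemma B.2 to $f=\Pi s$ and use (2). □

## D. Proof of Theorem 4.2

Put $\Delta_t=\|p_t^n-p_t\|_{L^1}+\|\nabla p_t^n-\nabla p_t\|_{L^1}$.

**Lemma D.1.** *For every $t\in I$, we have $\mathbb E\Delta_t\le Cn^{-1/2}$.*

*Proof.* Let $\psi$ be $\phi_t$ or $\nabla\phi_t$, and let $e$ be $p_t^n-p_t$ or its gradient, respectively. Then $e(y)$ is a centered i.i.d. average, so $\mathbb E|e(y)|^2\le n^{-1}\mathbb E|\psi(y-\mu_tH)|^2$.

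The weight $\omega(y)=(1+|y|)^{d_0+1}$ has an integrable reciprocal and satisfies $\omega(y+\mu_th)\le\omega(y)\omega(h)$. By Cauchy–Schwarz,
$$\Big(\mathbb E\int|e|\Big)^2\le\int\frac1\omega\cdot\int\omega\,\mathbb E|e|^2\le\frac Cn\,\mathbb E\,\omega(H)\int\omega|\psi|^2\le\frac Cn.\qquad\square$$

*Proof of Theorem 4.2.* Expand both squares in (2), using $sp_t=\nabla p_t$ and $s^np_t^n=\nabla p_t^n$. Up to a constant independent of $g$,
$$\mathcal R(u_g)-\widehat{\mathcal L}(u_g)=\frac1{|I|}\int_Ib_t^2\int\Big[|g|^2(p_t-p_t^n)-2g\cdot\nabla(p_t-p_t^n)\Big]dy\,dt .$$
For all $|g|\le A$ simultaneously, the right side is at most $CA^2\int_I\Delta_t\,dt$ in absolute value. Hence
$$\mathcal R(u_{\hat g})\le\inf_{g\in\mathcal F}\mathcal R(u_g)+\tau+CA^2\int_I\Delta_t\,dt.\tag{10}$$
Take expectations and apply Lemma D.1. Theorem 4.1 then gives (3). □

## E. Proof of Theorem 4.3

The flow of $u_{\hat g}$ multiplies the normal component by $\sigma_T/\sigma_{t_0}$, and that component is independent of the latent one. Thus $\widehat P_T$ and $P_T$ are product measures with the same normal factor, and
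$$W_2(\widehat P_T,P_T)\le W_2(\Phi^{\hat g}_\#p_{t_0},\,p_T).\tag{11}$$

Choose $\rho=C\sqrt{\log n}$ so that $|H|$ and $|Y_{t_0}|$ each exceed $\rho$ with probability at most $n^{-2}$. Let $\mathcal H$ be the compact set of samples $\mathbf h=(h_1,\dots,h_n)$ with $\max_i|h_i|\le\rho$. Then $\mathbb P(\mathbf h\notin\mathcal H)\le1/n$.

### E.1. Proof of Part (a)

**Step 1: The minimizer.** Put $f_{\mathbf h}=\Pi s^n$. By (2), it is the unique minimizer of the empirical loss among continuous fields bounded by $A$. By Lemma B.2, the infimum over $\mathcal T$ has the same value. Hence $\hat g=f_{\mathbf h}$. The remaining steps use only the weaker property
$$\sup_{|y|\le\rho}|\Phi^{\hat g}(y)-\Phi^{f_{\mathbf h}}(y)|\le1/n\qquad\text{whenever }\mathbf h\in\mathcal H.\tag{12}$$

**Step 2: The projection is inactive.** We have $s^n=(\mu_tm-y)/\sigma_t^2$, where $m(y,t)$ is the mean of the $h_i$ with weights proportional to $\phi_t(y-\mu_th_i)$. The Jacobian of $m$ in $y$ is $\mu_t/\sigma_t^2$ times the weighted covariance of the $h_i$. So $s^n$ and $f_{\mathbf h}$ are Lipschitz in $y$.

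For $\mathbf h\in\mathcal H$, we also have $|s^n|\le C(|y|+\rho)$. By Grönwall's inequality, a trajectory of $s^n$ starting in $|y|\le\rho$ stays in $|y|\le C\rho$. There $|s^n|\le A$, provided $K_0$ is large enough. Hence $\Phi^{f_{\mathbf h}}=\Phi^{s^n}$ on $|y|\le\rho$.

**Step 3: Coupling.** Let $\Psi(y)=\Phi^{s^n}(y)$ if $\mathbf h\in\mathcal H$ and $|y|\le\rho$. Otherwise let $\Psi(y)=\Phi^{\hat g}(y)$. Then $|\Psi-\Phi^{\hat g}|\le1/n$ everywhere.

The map $\Phi^{s^n}$ carries $p^n_{t_0}$ to $p^n_T$, and push-forwards do not increase total variation. Therefore
$$\mathrm{TV}(\Psi_\#p_{t_0},p_T)\le\delta:=\mathbb 1\{\mathbf h\notin\mathcal H\}+n^{-2}+\Delta_{t_0}+\Delta_T .$$
Lemma D.1 gives $\mathbb E\delta\le Cn^{-1/2}$.

For a fixed sample, couple $V\sim\Psi_\#p_{t_0}$ and $V'\sim p_T$ so that $\mathbb P(V\ne V')\le\delta$. Let $q=2+\log n$. Gaussian tails and (7) give $\|V-V'\|_{L^q}\le C(A+\sqrt q)$. By Hölder's inequality,
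$$W_2(\Phi^{\hat g}_\#p_{t_0},p_T)\le\frac1n+C(A+\sqrt q)\,\delta^{1/2-1/q}.$$
Finally, Jensen's inequality gives $\mathbb E\,\delta^{1/2-1/q}\le Cn^{-1/4+1/(2q)}\le Cn^{-1/4}$. Together with (11), this proves (4). □

### E.2. Proof of Part (b)

Fix $n$. Let $\gamma$ be the product of the standard Gaussian measure on $\mathbb R^{d_0}$ and Lebesgue measure on $I$. On $\mathcal T\cup\{f_{\mathbf h}:\mathbf h\in\mathcal H\}$, use the distance
$$\operatorname{dist}(g,f)=\|g-f\|_{L^2(\gamma)}+\sup_{|y|\le\rho}|\Phi^g(y)-\Phi^f(y)|.$$
Write $\widehat{\mathcal L}_{\mathbf h}(g)$ for the loss of $u_g$ on the sample $\mathbf h$. It is jointly continuous in $(\mathbf h,g)$, by dominated convergence. The map $\mathbf h\mapsto f_{\mathbf h}$ is continuous by dominated convergence, (7) and (8), so its image is compact. By Lemma B.2, there is a finite set $\mathcal F_j\subset\mathcal T$ within Hausdorff distance $1/j$ of this image.

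Take any $\mathbf h_j\in\mathcal H$ and any minimizers $g_j$ of $\widehat{\mathcal L}_{\mathbf h_j}$ over $\mathcal F_j$. Every subsequence has a further subsequence on which $\mathbf h_j\to\mathbf h$ and $g_j\to f_{\mathbf h'}$ for some $\mathbf h,\mathbf h'\in\mathcal H$. The sets $\mathcal F_j$ also contain fields converging to $f_{\mathbf h}$, so $\widehat{\mathcal L}_{\mathbf h}(f_{\mathbf h'})\le\widehat{\mathcal L}_{\mathbf h}(f_{\mathbf h})$. The uniqueness in Step 1 gives $f_{\mathbf h'}=f_{\mathbf h}$. Hence
$$\operatorname{dist}(g_j,f_{\mathbf h_j})\to0,\qquad\widehat{\mathcal L}_{\mathbf h_j}(g_j)-\widehat{\mathcal L}_{\mathbf h_j}(f_{\mathbf h_j})\to0 .$$

The sequences were arbitrary. So for some $j$, both quantities are at most $1/n$ for all samples in $\mathcal H$ and all minimizers. Put $\mathcal T_n=\mathcal F_j$.

Then (12) holds, and Steps 2 and 3 give (4). On $\mathcal H$, inequality (10) holds with $\mathcal F=\mathcal T$ and $\tau=1/n$. Off $\mathcal H$, the risk is at most $CA^2$. This gives (3). □

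### E.3. Proof of Part (c)

Apply (8) with $f=\hat g$ and $g=s$, starting from $y_{t_0}\sim p_{t_0}$. By Theorem 3.1, $y_t\sim p_t$. Square, take expectations and use Cauchy–Schwarz in $t$. Since $\min_Ib_t>0$, the claim follows from (2) and (11). □

## F. Additional Results

### F.1. Bounded Depth

The networks above are narrow and deep. Under (1), with $A=K\sqrt{\log N}$ and $K$ large, error $O(N^{-\beta})$ is also attained with $O(1)$ blocks and width $N^{O(1)}$. Theorem 4.2 therefore gives the original estimation rate for such classes too. Below, "polynomial" refers to $N$.

Use the construction of Lemma B.2 for $f=\Pi s$, with $\varepsilon$ polynomially small and $R$ a large multiple of $\sqrt{\log N}$. Gaussian tails control the region $|y|>R$. On the grid, $|y|\le CR$, so $p_t(y)\ge ce^{-C|y|^2}\ge N^{-O(1)}$. Both $p_t$ and $\nabla p_t$ have bounded derivatives in $(y,t)$. Thus $f$ has a polynomial Lipschitz constant there, and a polynomial $G$ suffices.

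Replace the look-up loop by copying $w$ into each coordinate $i\le d_0$, applying $\Gamma_i$ there, and setting $z_D$ to zero. The program now has $O(d_0)$ steps, with polynomial ranges and Lipschitz constants. A polynomial $\lambda$ therefore suffices in Lemma B.1. It remains to implement $O(d_0)$ piecewise linear maps $\varphi$ of one coordinate, with polynomially many pieces and polynomial slopes.

On a bounded set, one feed-forward layer can multiply all entries by any factor in $[0,N^\beta]$. So a polynomial scaling takes $O(1)$ blocks. The same is true of a polynomial translation: shrink, add $E$, and expand.

To apply $\varphi$, translate its coordinate into $[1,\infty)$ and make all other entries negative. After adding a constant, we may assume that $\varphi$ is positive on the relevant range. One wide layer then applies $\eta\varphi$ on that range and fixes negative inputs. Its weight norms are $O(1)$ if $\eta$ is polynomially small. Finally, $O(1)$ layers $x\mapsto x+\gamma x_+$ with $0\le\gamma\le N^\beta$ undo the factor $\eta$, and we translate back. □

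### F.2. The Risk Alone Does Not Control the Flow

Let $H$ be standard Gaussian, and choose $I$ and the schedules so that $\mu_t^2+\sigma_t^2$ differs at $t_0$ and $T$. Then $p_{t_0}$ and $p_T$ give different masses to the unit ball.

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on the unit sphere and supported in a thin shell around it. For $A\ge\max\{1,\max_Ia_t/b_t\}$, put
$$f=(1-\chi)\,\Pi s+\chi\,\Pi(-a_ty/b_t).$$
This field is Lipschitz in $y$ and bounded by $A$. Its latent velocity vanishes on the sphere, so its flow preserves the mass of the ball. Hence $W_2(\Phi^f_\#p_{t_0},p_T)$ is bounded below by a positive constant, independently of $A$ and the shell.

On the other hand, $\mathcal R(u_f)$ is arbitrarily small if we take $A$ large and then the shell thin. Lemma B.2 transfers both properties to transformers. So no bound $W_2\le C\sqrt{\mathcal R}$ holds uniformly over the classes (1). □
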